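\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\up}{\mathsf{U}}
\newcommand{\dn}{\mathsf{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Reconstructing Tree Topologies from Traces in the Left-Propagation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine which trees can have their topology learned from left-propagation traces. Maranzatto~\cite{Mar21} showed that exponentially many traces are needed in the worst case. We show that the cost of each individual tree $T$ with $n$ nodes is governed by an explicit parameter $\sigma(T)$, its steepness, which is read from the depths of the nodes in pre-order. For every fixed deletion probability $q$, $\Omega(e^{2\sigma(T)})$ traces are necessary and $\exp((1+\sigma(T))\operatorname{polylog} n)$ traces are sufficient. We then find the exact exponent for random trees. A uniformly random ordered tree requires $n^{\gamma(q)+o(1)}$ traces for an explicit $\gamma(q)$, and that many traces suffice to recover it in polynomial time, along with arbitrary labels. The exponent equals $\log_2\frac{1}{1-q}$ exactly when $q\le 1/2$.
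\end{abstract}

\section{Introduction}

This paper is about learning the shape of an unknown tree from randomly damaged copies of it. The problem is a form of \emph{tree trace reconstruction}, which Davies, R\'acz and Rashtchian~\cite{DRR21} introduced as an extension of \emph{trace reconstruction} for strings~\cite{BKKM04}. Throughout, the deletion probability $q\in(0,1)$ is fixed and known, and $p=1-q$. Constants may depend on $q$, and logarithms are natural unless a base is shown.

\subsection{String trace reconstruction}

We first recall the problem for strings.

\begin{definition}[string trace reconstruction]
A trace of $x\in\{0,1\}^n$ with retention probability $\rho$ is the subsequence formed by keeping each bit independently with probability $\rho$. The task is to recover $x$ from independent traces.
\end{definition}

Burudgunte, Valiant and Wang~\cite{BVW26} recently proved that quasipolynomially many traces suffice. It matters to us that they do so with statistics involving few bits of a trace. Pad each trace with zeros to length $n$. Call a pair $(k,\alpha)$ \emph{separating} if for all distinct $x,y\in\{0,1\}^n$ there is a set of at most $k$ positions such that the probability of seeing a $1$ in all of these positions differs by at least $\alpha$ between a trace of $x$ and a trace of $y$.

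\begin{theorem}\label{thm:strings}
For each fixed $\rho\in(0,1)$ there is a constant $C$ such that the following pairs are separating for all $n\ge3$:
\begin{enumerate}
\item[(a)] $k=1$ and $\alpha=\exp(-Cn^{1/3})$ \textup{\cite{DOS19,NP17}};
\item[(b)] $k=\log^C n$ and $\alpha=\exp(-\log^C n)$ \textup{\cite[Sections 1, 7 and 8]{BVW26}}.
\end{enumerate}
\end{theorem}

The induction in~\cite{BVW26} varies the retention probability. This does not affect (b), since a statistic at a retention probability below $\rho$ is an average of statistics of the same order at $\rho$.

\subsection{Tree trace reconstruction}

Our trees are rooted and ordered, and have $n\ge 3$ non-root nodes, where $n$ is known. The \emph{left-only path} from a node follows first children until it reaches a leaf.

\begin{definition}[left-propagation \cite{DRR21}]
To delete a node $v$, move each later node on the left-only path from $v$ up one step, together with its label if it has one, and remove the vacated leaf. A trace of $T$ results from deleting each non-root node independently with probability $q$. Nodes that are not deleted are called retained.
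\end{definition}

Davies et al.\ assumed that the topology is known and recovered the labels. Maranzatto~\cite{Mar21} reduced that problem to the string problem for every tree, and asked what happens when the topology is unknown. For left-propagation he gave a negative answer: a path and a path ending in two leaves have the same traces once any node is deleted, so $\Omega(p^{-n})$ traces are needed. This is as many as it takes to see an undamaged copy.

That example leaves open whether hard trees are the rule or the exception, and what makes a tree hard. We answer both questions. The relevant quantity measures how much faster than rate $p$ the depth can increase during a pre-order traversal.

\begin{definition}[steepness]
Let $v_0,v_1,\dots,v_n$ be the nodes of $T$ in pre-order, and let $h_i$ be the depth of $v_i$, so that $h_0=0$. The steepness of $T$ is
\[
\sigma(T)=\max_{0\le j<i\le n}\frac{\big(h_i-h_j-p(i-j)\big)_+^2}{i-j}.
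\]
\end{definition}

For random trees the answer involves two rate functions. For $0\le a<1$, with $0\log0=0$, let
\[
I(a)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q},\qquad
J(a)=a\log a-(1+a)\log\frac{1+a}{2}.
\]
The function $J$ is positive and decreasing on $[0,1)$. We define
\begin{equation}\label{eq:gamma}
\gamma=\gamma(q)=\max_{0\le a\le q}\frac{I(a)}{J(a)}.
\end{equation}

\subsection{Our results}

After describing the channel as a queue in Section~\ref{sec:queue}, we prove the following.
\begin{itemize}
\item In Section~\ref{sec:lower}, we show that for every tree $T$ there is another tree that cannot be told from $T$ with fewer than $\frac p3e^{2\sigma(T)}$ traces.
\item In Section~\ref{sec:upper}, we show that a single algorithm recovers every tree $T$ from $\exp((1+\sigma(T))\log^Cn)$ traces. Hence a tree can be identified from quasipolynomially many traces if and only if its steepness is polylogarithmic. We also show that $e^{o(n)}$ traces suffice if and only if the steepness is $o(n)$.
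\item In Section~\ref{sec:random}, we show that a uniformly random tree has sample complexity $n^{\gamma(q)+o(1)}$, for every $q\in(0,1)$. The algorithm runs in polynomial time and also recovers arbitrary labels. For $q<1/2$ it uses a sublinear number of traces. This section uses no result on string reconstruction.
\end{itemize}

\section{Related Work}

For strings, the upper bound $\exp(O(n^{1/3}))$ of~\cite{DOS19,NP17} was improved to $\exp(\tilde O(n^{1/5}))$ by Chase~\cite{Chase21}, and then to a quasipolynomial in~\cite{BVW26}; see also~\cite{OAIupper}. A recent preprint~\cite{OAIlower} shows that $n^{\Omega(\log\log n)}$ traces are necessary at every fixed deletion probability. A random string needs only $n^{o(1)}$ traces~\cite{HPP18}. Thus our results show that random topologies are strictly harder than random strings.

Work on trees has mostly concerned labels on a known topology. Davies et al.~\cite{DRR21} treated complete $k$-ary trees and spiders, under both left-propagation and the tree edit distance model. Brailovskaya and R\'acz~\cite{BR23} extended the results on $k$-ary trees to further shapes and deletion models. The closest work to ours is~\cite{Mar21}. Besides the results mentioned above, it studies unknown topologies in the tree edit distance model. We know of no earlier nontrivial upper bound for learning an unknown topology under left-propagation.

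We use several earlier ideas. Our lower bounds localize the pair of trees in~\cite{Mar21}. Locating nodes by subtree sizes, and trusting a path whose nodes have all their children, both appear in~\cite{DRR21} for complete $k$-ary trees. Chen et al.~\cite{CDLSS21} continue subword statistics analytically in the deletion probability. Lemma~\ref{lem:boost} is a continuation of this kind, in which the deletion probability varies along the trace and the exponent of the cost is the squared Euclidean norm of the change.

\section{Left-propagation as a queue}\label{sec:queue}

Traverse $T$ depth first, writing $\up$ on entering a non-root node and $\dn$ on leaving it. This gives a Dyck word $w(T)$ of length $2n$ that determines $T$. Its $i$th $\up$ belongs to $v_i$ and carries the label of $v_i$, if there is one. A \emph{factor} of a word is a contiguous subword.

Each deletion changes the shape of the tree by removing a leaf. We may therefore view the shape of a trace as a subtree of $T$ containing the root. We say that a node \emph{appears} if it lies in this subtree. Appearing is different from being retained, since the place of a deleted node may be filled from below.

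\begin{lemma}\label{lem:queue}
The word of a trace is obtained by reading $w(T)$ from left to right with a counter that starts at zero, as follows. A retained $\up$ is copied. A deleted $\up$ is erased and increases the counter by one. A $\dn$ is copied if the counter is zero; otherwise it is erased and decreases the counter by one. A node appears if and only if its $\dn$ is copied.
\end{lemma}

\begin{proof}
The left-only path from $v$ is the run of $\up$'s that starts at the $\up$ of $v$. So deleting $v$ erases its $\up$ and the first $\dn$ after it, which is the $\dn$ of the removed leaf. Now induct on the number of deletions. If one more $\up$ is deleted, the counter is larger by one from that letter until the next $\dn$ that was previously copied. That $\dn$ is now erased, and the two runs agree afterwards. This is exactly the effect of one more deletion in the trace.
\end{proof}

In particular, deleting further nodes from a trace gives the trace of $T$ for the combined set of deletions. Also, after any prefix of the word,
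\begin{equation}\label{eq:counter}
\text{counter}=\max\big(\#\{\text{deleted }\up\text{'s in }z\}-\#\{\dn\text{'s in }z\}\big),
\end{equation}
where $z$ ranges over the suffixes of that prefix, including the empty one.

Given the deletions, call a word \emph{safe} if none of its suffixes has more deleted $\up$'s than $\dn$'s. Dyck words are safe, and so are concatenations and suffixes of safe words. Call a node \emph{clear} if the prefix ending with its $\up$ is safe, that is, if the counter is zero just after its $\up$. A clear node appears, because the word between its two letters is a Dyck word. A leaf appears only if it is clear.

Let $S$ be the set of indices of the retained nodes. In the factor from the $j$th $\up$ to the $i$th, the $\up$'s outnumber the $\dn$'s by $h_i-h_j+1$. Hence
\begin{equation}\label{eq:clear}
v_i\text{ is clear}\iff |S\cap[j,i]|\ge h_i-h_j+1\ \text{ for all }1\le j\le i.
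\end{equation}

\section{A lower bound for every tree}\label{sec:lower}

Write $\tau(T,T')$ for the total variation distance between an unlabeled trace of $T$ and one of $T'$. Our lower bounds rest on one observation: when the counter is positive, the words $\up\dn$ and $\dn\up$ produce the same output and leave the same counter.

\begin{theorem}\label{thm:lower}
For every tree $T$ there is a tree $T'\ne T$ of the same size, and of no greater height unless $T$ is a star, with $\tau(T,T')\le e^{-2\sigma(T)}/p$. Any test between $T$ and $T'$ that is correct with probability at least $2/3$ on each needs at least $\frac p3e^{2\sigma(T)}$ traces.
\end{theorem}

\begin{proof}
Let $j<i$ attain $\sigma(T)$, which is at least $q^2>0$. Let $v$ be the leaf that ends the left-only path from $v_i$. If $v$ is clear, then so is $v_i$. In that case \eqref{eq:clear} gives
\[
|S\cap[j+1,i]|\ge h_i-h_{j+1}+1\ge h_i-h_j .
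\]
By Hoeffding's inequality this has probability at most $e^{-2\sigma(T)}$. So the counter is zero just before the $\up$ of $v$ with probability at most $e^{-2\sigma(T)}/p$.

If $v$ has depth one, this probability is $1$, and the bound holds for every $T'$. Otherwise, replace the factor $\up\dn$ of $v$ by $\dn\up$. The result is the Dyck word of a tree $T'$ of no greater height. Use the same set $S$ for both trees. The two traces agree whenever the counter is positive just before the changed factor, which bounds $\tau(T,T')$. Finally, a test using $N$ traces requires $N\tau(T,T')\ge1/3$.
\end{proof}

Even trees of bounded steepness can need superpolynomially many traces. Given a string, attach to the root one three-node tree per bit: a path for $0$, and a node with two children for $1$. The counter is zero between these trees, so they are damaged independently, and each vanishes with probability $q^3$. A trace of the whole tree can thus be simulated from a string trace with deletion probability $q^3$. The steepness is at most $3$, and by~\cite{OAIlower} this family requires $n^{\Omega(\log\log n)}$ traces.

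\section{Learning the topology of an arbitrary tree}\label{sec:upper}

Write $w(T)=\up\dn^{d_1}\up\dn^{d_2}\cdots\up\dn^{d_n}$. We would like to apply Theorem~\ref{thm:strings} to the sequence $(d_i)$. The obstacle is that $d_i$ is visible only when the counter is zero, and the counter has long memory. Even when $\sigma(T)\le1$, it can typically be of order $\sqrt n$.

Our plan is to pass to a better channel, which retains more nodes before each of the few places that we want to read. This channel cannot be simulated from traces. We first show that if it distinguishes two trees, then so does the original channel, with a controlled loss.

Put $\rho=p/2$ and $\beta=(p-\rho)/(1-\rho)\in(0,1)$. For a \emph{profile} $b=(b_0,\dots,b_{n-1})\in[0,1]^n$, consider the following experiment. Mark each non-root node independently with probability $\rho$, and let $r(i)$ be the number of marked nodes among $v_{i+1},\dots,v_n$. Retain every marked node. Given the marks, retain each unmarked $v_i$ independently with probability $b_{r(i)}$. Output the word of the trace, with the marks shown on its $\up$'s. Let $\tau_b(T,T')$ be the total variation distance between the outputs for $T$ and for $T'$.

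\begin{lemma}\label{lem:boost}
There is $\theta=\theta(q)>0$ such that for all trees $T,T'$ of the same size and all $b\in[\beta,1]^n$,
\[
\tau_b(T,T')\le 2\exp\Big(\sum_r(b_r-\beta)^2\Big)\,\tau(T,T')^{\theta}.
\]
\end{lemma}

\begin{proof}
Let $\delta_r=b_r-\beta$, and fix a set of outputs. Let $f(\lambda)$ be the difference between its probabilities for $T$ and for $T'$ under the profile $(\beta+\lambda\delta_r)_r$. This is a polynomial in $\lambda$, and we must bound $|f(1)|$.

First let $\lambda\in[-\beta,0]$. Take an ordinary trace and mark each of its $\up$'s with probability $1/2$. Then each original node is marked with probability $\rho$, and given the marks, each unmarked node is retained with probability $\beta$. For a retained node, $r(i)$ can be read from the trace. Keep each unmarked retained node with probability $(\beta+\lambda\delta_{r(i)})/\beta$, and delete the others. By Lemma~\ref{lem:queue} this simulates the experiment without knowledge of the tree. Hence
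\begin{equation}\label{eq:slit}
|f(\lambda)|\le\tau(T,T')\qquad\text{for }\lambda\in[-\beta,0].
\end{equation}

Next let $\delta_*=\min(\beta,1-\beta)/4$ and $\eta=\rho\delta_*/4$, and let $\Omega\subset\mathbb C$ be the open $\eta$-neighborhood of $[-\beta,1]$. We claim that for $\lambda\in\overline\Omega$ and $z_r=\beta+\lambda\delta_r$,
\[
|z_r|+|1-z_r|\le1+\rho\delta_r^2/2.
\]
Indeed, $z_r$ is within $\eta\delta_r$ of $[0,1]$, so the left side is at most $1+2\eta\delta_r$. This suffices if $\delta_r\ge\delta_*$. If $\delta_r<\delta_*$, then $\operatorname{Re}z_r\in[2\delta_*,1-2\delta_*]$ and $|\operatorname{Im}z_r|\le\eta\delta_r$. Since $\sqrt{x^2+y^2}\le x+y^2/(2x)$ for $x>0$, the left side is then at most $1+\eta^2\delta_r^2/(2\delta_*)$, which also suffices.

Let $G_r$ be the number of unmarked $v_i$ with $r(i)=r$. Expanding $f$ over the marks and the retained sets gives
\[
|f(\lambda)|\le2\,\Ex\prod_r\big(|z_r|+|1-z_r|\big)^{G_r}.
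\]
Continue the marking process indefinitely to the left. This bounds the $G_r$ above by independent copies of a variable $G$ with $\Pr[G=g]=\rho(1-\rho)^g$. Moreover,
\[
\Ex\,(1+\rho\delta_r^2/2)^G=\frac1{1-(1-\rho)\delta_r^2/2}\le e^{\delta_r^2}.
\]
So $|f|\le 2\exp(\sum_r\delta_r^2)$ on $\overline\Omega$.

Let $\theta>0$ be the harmonic measure of the slit $[-\beta,0]$ in the domain $\Omega\setminus[-\beta,0]$, seen from the point $1$. It depends only on $q$. Since $\log|f|$ is subharmonic, the two-constants theorem~\cite[Section 4.3]{Ran95} gives
\[
|f(1)|\le\Big(\max_{[-\beta,0]}|f|\Big)^{\theta}\Big(\max_{\overline\Omega}|f|\Big)^{1-\theta}.
\]
Together with \eqref{eq:slit}, this proves the lemma.
\end{proof}

To empty the queue before a marked node, it is enough to raise the retention probability at distance $m$ by a multiple of $1/\sqrt m$. The squares of these increases have a logarithmic sum, so Lemma~\ref{lem:boost} makes this affordable. In the next lemma nothing is assumed about the steepness of $T'$.

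\begin{lemma}\label{lem:reduce}
Let $(k,\alpha)$ be separating for strings of length $n$ at retention probability $p/2$. Let $T\ne T'$ be trees with $n$ non-root nodes, and put $K=\sigma(T)+\log(n/\alpha)$. Then
\[
\tau(T,T')\ge\exp\big(-CkK\log(2+n/K)\big),
\]
where $C$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $L=\log(n^3/\alpha)$ and $A=\sqrt{\sigma(T)}+1+\sqrt L$, so that $K\le A^2\le12K$. For $1\le r\le n$ define a profile $b^{(r)}$ by
\[
b^{(r)}_t=\begin{cases}\beta,& t<r-1,\\[2pt]
\min\big(1,\ \beta+2A/\sqrt{t-r+2}\big),& t\ge r-1.\end{cases}
\]
Let $\Delta$ be the largest value of $\tau_b(T,T')$ over profiles $b$ that are coordinatewise maxima of at most $k$ of the $b^{(r)}$. Every such $b$ satisfies
\[
\sum_t(b_t-\beta)^2\le k\sum_{m=1}^n\min(1,4A^2/m)=O\big(kK\log(2+n/K)\big).
\]
By Lemma~\ref{lem:boost}, it is enough to prove that $\Delta\ge\alpha/(4n^2)$.

Let $v_{i_r}$ be the $r$th marked node from the right, and let $X_r=d_{i_r}$. Let $Y_r$ be the number of consecutive $\dn$'s that directly follow the $r$th marked $\up$ from the right in the output. If there are fewer than $r$ marks, set $X_r=Y_r=0$. Thus $Y_r\in[0,n]$ is a function of the output, while the law of $(X_r)_r$ does not depend on the profile.

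Under any profile $b\ge b^{(r)}$ we have $b_{r-1}=1$, so the node following $v_{i_r}$ is retained if it exists. Therefore $Y_r=(X_r-c)_+$, where $c$ is the counter just after the $\up$ of $v_{i_r}$. In particular $Y_r\le X_r$, with equality when $v_{i_r}$ is clear. By \eqref{eq:counter}, increasing the profile can only decrease $\Ex(X_r-Y_r)$. Define the total reading error
\[
\varepsilon(T)=\sum_{r=1}^n\Ex_{T,\,b^{(r)}}(X_r-Y_r),
\]
and define $\varepsilon(T')$ with the same profiles.

\emph{The error for $T$ is small.} Condition on $i_r=i$, and reveal the nodes $v_{i-1},v_{i-2},\dots$ in turn. For $l<i$ we have $r\le r(l)\le r+i-l-1$. So, given everything revealed so far, $v_l$ is retained with probability at least $\min(1,p+A/\sqrt{i-l+1})$. Fix $j\le i$ and let $m=i-j+1$. Then $|S\cap[j,i]|$ stochastically dominates $\Bin(m,\min(1,p+A/\sqrt m))$. On the other hand,
\[
h_i-h_j+1\le\min\Big(m,\ pm+\big(\sqrt{\sigma(T)}+1\big)\sqrt m\Big).
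\]
By Hoeffding's inequality, the condition for $j$ in \eqref{eq:clear} fails with probability at most $e^{-2L}$. Thus $v_i$ is clear except with probability $ne^{-2L}$, and
\[
\varepsilon(T)\le n^3e^{-2L}\le\alpha/4.
\]

\emph{A large error for $T'$ would be noticed.} For both trees, $\sum_r\Ex X_r=\rho\sum_id_i=\rho n$. The expectations of each $Y_r$ under $b^{(r)}$ differ by at most $n\Delta$ between the two trees. Hence
\[
\varepsilon(T')\le\varepsilon(T)+n^2\Delta.
\]

\emph{The true values differ.} Since $T\ne T'$, there is $d\ge1$ for which the binary string $(\mathbf 1[d_n=d],\dots,\mathbf 1[d_1=d])$ differs between the two trees. The sequence $(\mathbf 1[X_r=d])_r$ is a zero-padded trace of this string with retention probability $\rho$. So there is a set $R$ of at most $k$ positions such that the probability of the event $\{X_r=d\text{ for all }r\in R\}$ differs by at least $\alpha$ between $T$ and $T'$. Use the profile $\max_{r\in R}b^{(r)}$. Replacing $X_r$ by $Y_r$ in this event changes its two probabilities by at most $\varepsilon(T)$ and $\varepsilon(T')$ respectively. Therefore
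\[
\alpha\le\Delta+\varepsilon(T)+\varepsilon(T')\le(n^2+1)\Delta+\alpha/2,
\]
which gives $\Delta\ge\alpha/(4n^2)$.
\end{proof}

We can now prove our first main theorem.

\begin{theorem}\label{thm:upper}
There is $C=C(q)$ such that, for every tree $T$ and every $\delta\in(0,1/3]$, the maximum likelihood estimator over all trees with $n$ non-root nodes returns $T$ with probability at least $1-\delta$ from
\[
\exp\big((1+\sigma(T))\log^Cn\big)\log(1/\delta)
\]
unlabeled traces. The same holds with $\exp(CK\log(2+n/K))\log(1/\delta)$ traces, where $K=\sigma(T)+n^{1/3}$.
\end{theorem}

\begin{proof}
Let $P$ and $P'$ be the trace distributions of $T$ and $T'$. Given $N$ traces of $T$, Markov's inequality shows that $T'$ is at least as likely as $T$ with probability at most
\[
\Big(\sum_y\sqrt{P(y)P'(y)}\Big)^N\le\big(1-\tau(T,T')^2\big)^{N/2}.
\]
There are at most $4^n$ trees $T'$. Take a union bound, and bound $\tau(T,T')$ from below by Lemma~\ref{lem:reduce} with part (b) or part (a) of Theorem~\ref{thm:strings}.
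\end{proof}

Let $N(T)$ be the least number of traces with which $T$ can be told from any one other tree of its size, with success probability at least $2/3$ on each. Theorem~\ref{thm:lower} and the proof above give the following characterization.

\begin{corollary}\label{cor:char}
For every tree $T$,
\[
2\sigma(T)-O(1)\le\log N(T)\le(1+\sigma(T))\log^Cn.
\]
Along any sequence of trees, $N(T)$ is at most quasipolynomial if and only if $\sigma(T)\le\log^{O(1)}n$, and $N(T)=e^{o(n)}$ if and only if $\sigma(T)=o(n)$.
\end{corollary}

A tree of height at most $h$ has $h_i-h_j\le\min(h,i-j)$, and so $\sigma(T)\le q^2h$. Equality holds if its word starts with $\up^h$. This determines the role of height.

\begin{corollary}
For $2\le h\le n$, all trees of height at most $h$ can be reconstructed from $\exp(h\log^Cn)$ traces, and $e^{\Omega(h)}$ traces are necessary in the worst case.
\end{corollary}

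The characterization is sharp in $q$. The comb with word $(\up\up\dn)^{n/2}\dn^{n/2}$ has $h_i-h_j\le(i-j)/2+1$ and $h_n>n/2$. So quasipolynomially many traces identify it for all $q\le1/2$, including $q=1/2$, while $e^{\Omega(n)}$ are needed for every $q>1/2$.

If the nodes carry binary labels, then by Lemma~\ref{lem:queue} the labels of a trace in pre-order form a string trace, as observed in~\cite{Mar21}. By~\cite{BVW26}, the first bound of Theorem~\ref{thm:upper} therefore covers the topology and the labels together.

\section{Recovering random trees from $n^{\gamma(q)+o(1)}$ traces}\label{sec:random}

In this section $T$ is uniform among the trees with $n$ non-root nodes, and ``with high probability'' means with probability $1-o(1)$. The word $w(T)$ is a word of $2n$ independent fair letters, conditioned on an event of probability $\Theta(n^{-3/2})$. We begin with the lower bound.

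\begin{lemma}\label{lem:randlower}
Let $0<\epsilon<\gamma$. Any algorithm given at most $n^{\gamma-\epsilon}$ unlabeled traces returns $T$ with probability $o(1)$.
\end{lemma}

\begin{proof}
Let $a$ attain the maximum in \eqref{eq:gamma}. Put $\eta=\epsilon/(2\gamma)$, $t=\lfloor(1-\eta)\log n/J(a)\rfloor$ and $z=\lfloor at\rfloor$. Cut the word into consecutive cells of length $t+z+2$, ignoring any remainder. Call a cell \emph{hidden} if its first $t+z$ letters include exactly $t$ $\up$'s, and its last two letters are $\up\dn$ or $\dn\up$. For independent fair letters, the cells are hidden independently, each with probability
\[
\frac12\binom{t+z}{z}2^{-t-z}=e^{-tJ(a)+O(\log t)}=n^{-1+\eta+o(1)}.
\]
So there are at least $m=\lceil\log n\rceil$ hidden cells, except with probability $\exp(-n^{\Omega(1)})$. This remains true after conditioning on a Dyck word.

Exchanging the last two letters of a hidden cell preserves the set of hidden cells. It also preserves the Dyck property, because $t>z$. Reveal everything about $w(T)$ except the order of the last two letters in each of the first $m$ hidden cells. The $2^m$ remaining possibilities are equally likely.

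Suppose that in every trace, each of these $m$ cells has more than $z$ of its first $t$ $\up$'s deleted. Then the counter is positive before each undecided pair, so the traces are the same for all $2^m$ possibilities. By the Chernoff bound, the supposition fails with probability at most
\[
n^{\gamma-\epsilon}\,m\,e^{-tI(a)}=O(m\,n^{-\epsilon/2}).
\]
Hence the algorithm succeeds with probability at most $2^{-m}+o(1)$.
\end{proof}

For the upper bound, we first show that no other local pattern hides a node more efficiently than these cells do.

\begin{lemma}\label{lem:moment}
Let $W$ be a left-infinite word of independent fair letters, followed by one $\up$. Let $V(W)$ be the probability, over the deletions, that $W$ is safe. If $0<s<1/\gamma$, then $M:=\Ex\,V(W)^{-s}$ is finite.
\end{lemma}

\begin{proof}
Number the $\up$'s from the right, and let $g_t$ be the number of $\dn$'s between $\up$ number $t$ and $\up$ number $t+1$. The $g_t$ are independent, with $\Pr[g_t=g]=2^{-g-1}$. Split the positive integers into consecutive groups of sizes $1,2,3,\dots$, and let $Z_i$ be the sum of $g_t$ over group $i$.

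Suppose that the first $\up$ is retained and that, for each $i\ge1$, at most $Z_i$ of the $\up$'s in group $i+1$ are deleted. Then $W$ is safe. Writing $H_i(z)=\Pr[\Bin(i+1,q)\le z]$, we get $V(W)\ge p\prod_iH_i(Z_i)$. By independence,
\[
M\le p^{-s}\prod_{i\ge1}\Ex\,H_i(Z_i)^{-s}.
\]
Each factor is finite, so it is enough to show that the $i$th is $1+e^{-\Omega(i)}$ for large $i$.

Let $q'=(1+q)/2$. For $z\le q'i$ we have
\[
\Pr[Z_i=z]=\binom{i+z-1}{z}2^{-i-z}\le e^{-iJ(z/i)}.
\]
We split the expectation into three ranges.
\begin{itemize}
\item If $z\le qi$, then $H_i(z)\ge p\Pr[\Bin(i,q)=z]\ge pe^{-iI(z/i)}/(i+1)$. Since $I\le\gamma J$ on $[0,q]$, these values contribute at most $p^{-s}(i+1)^{1+s}e^{-(1-s\gamma)J(q)i}$.
\item If $qi<z\le q'i$, then $H_i(z)\ge p/2$, as $z$ is at least a median of $\Bin(i,q)$. These values contribute at most $(2/p)^s(i+1)e^{-J(q')i}$.
\item If $z>q'i$, then $H_i(z)\ge1-e^{-\Omega(i)}$. These values contribute at most $1+e^{-\Omega(i)}$.\qedhere
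\end{itemize}
\end{proof}

Seeing a node is not enough, because we must also recognize it. We next define an event that allows this, and show that it has the same exponent.

A \emph{block} $B$ is a nonempty run of consecutive siblings together with their descendants. Equivalently, it is a nonempty Dyck factor of the word. We regard $B$ as a tree by adding the common parent as a root. For a non-root node $v$ of $B$, a \emph{fork} of $(B,v)$ is a proper ancestor of $v$ in this tree, possibly its root, with at least two children in $B$ whose subtrees reach the depth of $v$. Let $\mathcal E(B,v)$ be the event that the following nodes all appear: $v$, the children of $v$, and the children in $B$ of every fork.

Put $\ell=\lceil\log^2n\rceil$, and call a block \emph{small} if it has at most $\ell^7$ non-root nodes. A \emph{window} is a word of length $2\ell^8+1$ whose middle letter is a $\up$; let $v$ be the node of this letter. For a window $W$, run the counter from zero at the left end of $W$, and let $u(W)$ be the minimum of $\Pr[\mathcal E(B,v)]$ over the small blocks $B$ in $W$ that contain the middle letter. If there are none, let $u(W)=1$.

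\begin{lemma}\label{lem:window}
If $0<s<1/\gamma$ is fixed and $W$ is a uniformly random window, then $\Ex\,u(W)^{-s}\le\ell^{O(1)}$.
\end{lemma}

\begin{proof}
Extend $W$ in both directions by independent fair letters. Cutting at successive first passage times, we can write the extended word as
\[
\cdots\,\up F_2\,\up F_1\,\up F_0\,\dn\,F_1'\,\dn\,F_2'\,\dn\cdots,
\]
where the $\up$ before $F_0$ is the middle letter. Here the $F_i$ and $F_i'$ are independent Dyck words, each equal to a given Dyck word $f$ with probability $2^{-|f|-1}$. The $\up$ before $F_i$ belongs to the $i$th ancestor $v^{(i)}$ of $v=v^{(0)}$. For $i\ge1$, the children of $v^{(i)}$ are $v^{(i-1)}$ and the roots of the forests $F_i$ and $F_i'$. Let $c_i$ be the number of children of $v^{(i)}$.

Each forest has $k$ trees with probability $2^{-k-1}$. Given $k$, each tree has at least $i$ levels with probability $1/i$, by gambler's ruin. Let $\Phi$ be the set of $i\in[1,\ell^7]$ for which $F_i$ or $F_i'$ contains a tree with at least $i$ levels. For every small block $B$ containing $v$, every fork of $(B,v)$ is some $v^{(i)}$ with $i\in\Phi$.

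Taking $a=0$ in \eqref{eq:gamma} gives $\gamma\ge\log_2(1/p)$, and so $p^{-s}<2$. Hence there is a constant $C_1$ with $\Ex\,p^{-sc_0}\le C_1$ and, for $i\ge1$,
\begin{equation}\label{eq:fork}
\Ex\big[p^{-sc_i}\mathbf 1[i\in\Phi]\big]\le\sum_{k,k'\ge0}2^{-k-k'-2}\,p^{-s(k+k'+1)}\,\frac{k+k'}{i}\le\frac{C_1}{i}.
\end{equation}

List $\{0\}\cup\Phi$ as $0=i_0<i_1<\dots<i_m$. For $j<m$ let
\[
W_j=F_{i_{j+1}-1}\,\up\cdots F_{i_j+1}\,\up .
\]
This is the factor that begins just after the $\up$ of $v^{(i_{j+1}-1)}$ and ends with the $\up$ of $v^{(i_j)}$. It is empty if $i_{j+1}=i_j+1$. Let $W_m$ be the whole left-infinite word ending with the $\up$ of $v^{(i_m)}$.

Consider the event that every $W_j$ is safe and that all children of every $v^{(i_j)}$ are retained. On this event $v^{(i_m)}$ is clear. A retained child of a clear node is clear, so by downward induction every $v^{(i_j)}$ is clear, as are all of its children. This remains true when the counter starts at the left end of $W$, since suffixes of safe words are safe. Thus the event implies $\mathcal E(B,v)$ for every small block $B$ containing $v$. Its conditions concern disjoint sets of $\up$'s. If $V_j$ is the probability that $W_j$ is safe, it follows that
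\[
u(W)\ge\prod_{j=0}^m p^{c_{i_j}}V_j .
\]

Now sum over the possible values $\phi$ of $\Phi$, bounding $\mathbf 1[\Phi=\phi]$ by $\prod_{i\in\phi}\mathbf 1[i\in\Phi]$. For fixed $\phi$, the words $W_j$ use disjoint collections of forests, none of which has its index in $\{0\}\cup\phi$. Each $W_j$ is distributed as a suffix of the word in Lemma~\ref{lem:moment}, so $\Ex V_j^{-s}\le M$. By independence and \eqref{eq:fork},
\[
\Ex\,u(W)^{-s}\le\sum_{\phi}C_1M^{|\phi|+1}\prod_{i\in\phi}\frac{C_1}{i}
=C_1M\prod_{i=1}^{\ell^7}\Big(1+\frac{C_1M}{i}\Big)=\ell^{O(1)}.\qedhere
\]
\end{proof}

This leads to our second main theorem.

\begin{theorem}\label{thm:random}
Fix $q\in(0,1)$ and $0<\epsilon<\gamma(q)$, and let $T$ be a uniformly random ordered tree with $n$ non-root nodes.
\begin{enumerate}
\item[(a)] A polynomial-time algorithm recovers $T$ from $\lceil n^{\gamma(q)+\epsilon}\rceil$ unlabeled traces with high probability. If the nodes carry labels, which may depend arbitrarily on $T$, it recovers them from the same number of labeled traces.
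\item[(b)] Every algorithm that uses at most $n^{\gamma(q)-\epsilon}$ unlabeled traces fails with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Lemma~\ref{lem:randlower}. For (a), we first collect some events that hold with high probability, and then give an algorithm that is correct whenever they hold and $n$ is large.

\emph{The traces are regular.} With high probability every node of $T$ has at most $\ell$ children, and every factor of $w(T)$ of length $m\ge\ell$ has at most $(\frac12+\frac p{10})m$ $\up$'s. Indeed, for independent fair letters, a run of more than $\ell$ sibling subtrees or a factor violating the second condition occurs with probability $e^{-\Omega(\ell)}$. Fix such a tree. Call a trace \emph{regular} if
\begin{enumerate}
\item[(i)] no factor of length at least $\ell$ has more deleted $\up$'s than $\dn$'s, and
\item[(ii)] for each non-root node, if its subtree has $m$ nodes, then the number retained is within $\sqrt{\ell m}$ of $pm$.
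\end{enumerate}
In a factor of length $m\ge\ell$, the expected excess of deleted $\up$'s over $\dn$'s is at most $-0.3pm$. So by Hoeffding's inequality a trace is regular except with probability $e^{-\Omega(\ell)}$, and with high probability all our traces are regular.

In a regular trace, only suffixes of length less than $\ell$ matter in \eqref{eq:counter}, so the counter stays below $\ell$. The number of nodes that appear in a subtree equals the number retained plus the change in the counter across that subtree. Consequently,
\begin{equation}\label{eq:size}
\text{a subtree of size $m$ has size within $2\ell\sqrt m$ of $pm$ in every regular trace.}
\end{equation}

\emph{Every event $\mathcal E(B,v)$ occurs.} Append a $\dn$ to $w(T)$ and read the result cyclically, so that each $\up$ is the middle of a window. By the cycle lemma, a uniformly random rotation of this word is uniform among the words with $n$ $\up$'s and $n+1$ $\dn$'s. Any $2\ell^8+1$ consecutive letters of such a word have density $1+o(1)$ with respect to the uniform law. Choose $s$ with $1/(\gamma+\epsilon/2)<s<1/\gamma$. By Lemma~\ref{lem:window} and Markov's inequality, the expected number of nodes whose window has $u(W)<n^{-\gamma-\epsilon/2}$ is at most
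\[
n\,\ell^{O(1)}\,n^{-s(\gamma+\epsilon/2)}=o(1).
\]
Suppose that there is no such node, and let $B$ be a small block containing $v$. In a regular trace, the true counter is at most the counter of $v$'s window throughout $B$, since the suffixes that matter lie in that window. Thus
\[
\Pr[\mathcal E(B,v)]\ge n^{-\gamma-\epsilon/2}-e^{-\Omega(\ell)}.
\]
There are $O(n^3)$ pairs $(B,v)$. So with high probability, for every small block $B$ and every non-root node $v$ of $B$, the event $\mathcal E(B,v)$ holds in at least one trace.

\emph{Step 1: locating the large subtrees.} Suppose that a node $x$ has been located in every trace; initially $x$ is the root. In the first trace, list the subtree sizes of the children of $x$. There are at most $\ell$ of them, so we can choose a threshold $t\in[\ell^5,2\ell^5]$ at distance at least $\ell^4/4$ from each. In every trace, call a child of $x$ \emph{heavy} if its subtree in that trace has more than $t$ nodes.

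We claim that the same children of $x$ are heavy in all traces. Consider a child whose subtree in $T$ has $m$ nodes. If $m\ge4\ell^5/p$, then it is always heavy by \eqref{eq:size}. Otherwise its sizes in any two traces differ by $O(\ell^{3.5})$, where the size is zero if it does not appear. Its size therefore stays on the same side of $t$ as in the first trace. This proves the claim.

The heavy children are now located in every trace by their order, and we recurse on them. The other children of $x$ fall into the gaps before, between and after the heavy ones. Each nonempty gap is a block with at most $4\ell^6/p\le\ell^7$ nodes, and we know which part of each trace comes from it. It remains to recover these small blocks.

\emph{Step 2: recovering a small block $B$.} We work level by level, with the root of $B$ at level $0$. The number of nodes at level $1$ is the largest number seen in any trace. Indeed, all of them appear when $\mathcal E(B,v)$ holds for some $v$ at level $1$. This also tells us which gaps are empty.

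Suppose that $B$ is known down to level $h\ge1$, and let $v$ be a node at level $h$, with root path $x_0,\dots,x_h=v$. The forks of $(B,v)$ are known. Call a path $y_0,\dots,y_h$ that descends from the root in a trace of $B$ a \emph{witness} if, whenever $x_j$ is a fork,
\begin{itemize}
\item $y_j$ has as many children in the trace of $B$ as $x_j$ has in $B$, and
\item $y_{j+1}$ has the same rank among them as $x_{j+1}$.
\end{itemize}
Every witness ends at $v$. To see this, suppose that $y_j=x_j$. If $x_j$ is a fork, then all its children are present, so equal ranks give $y_{j+1}=x_{j+1}$. If not, then $x_{j+1}$ is the only child of $x_j$ whose subtree reaches level $h$, and again $y_{j+1}=x_{j+1}$.

In a trace where $\mathcal E(B,v)$ holds, the true path is a witness and all children of $v$ appear. So the number of children of $v$ is the largest number of children seen at the end of a witness. This determines level $h+1$. Both steps take polynomial time.

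\emph{Labels.} Every leaf $v$ of $T$ lies in one of the blocks, so we have located it in some trace. There $v$ is clear, so the entire run of $\up$'s ending at $v$ is copied and is followed by the $\dn$ of $v$. The labels on the maximal left-only path of non-root nodes ending at $v$ are therefore in their original places. These paths cover all non-root nodes.
\end{proof}

Finally we evaluate the exponent.

\begin{corollary}
If $q\le1/2$, a uniformly random tree has sample complexity $n^{\log_2(1/(1-q))+o(1)}$. If $q>1/2$, the exponent is strictly larger than $\log_2\frac1{1-q}$.
\end{corollary}

\begin{proof}
Let $s_0=1/\log_2(1/p)$ and $\psi=J-s_0I$, so that $\psi(0)=0$ and $\psi(q)>0$. If $q\le1/2$, then $s_0\ge1$ and
\[
\psi''(a)=\frac1{a(1+a)}-\frac{s_0}{a(1-a)}<0.
\]
By concavity $\psi\ge0$ on $[0,q]$, so the maximum in \eqref{eq:gamma} is attained at $a=0$. If $q>1/2$, then $s_0<1$, and $\psi(a)=(1-s_0)\,a\log a+O(a)$ is negative for small $a>0$.
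\end{proof}

Thus for $q\le1/2$ the exponent is set by the longest left-only paths, which have about $\log_2n$ nodes. For $q>1/2$ it is set by longer descents that carry small subtrees on their left.

\section{Discussion}

We showed that, up to polylogarithmic factors in the exponent, steepness is the only obstruction to learning a topology under left-propagation. We also found the exact polynomial cost of a typical tree. Three questions remain. Our estimator for arbitrary trees is not computationally efficient, and one would like a running time comparable to the number of traces. We do not know whether the factor $\log^Cn$ in Corollary~\ref{cor:char} can be made additive. Finally, for a very steep tree, one may ask whether every node that appears with noticeable probability can still be placed exactly from few traces.

\end{document}
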